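\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1.05in]{geometry}
\usepackage{float}
\usepackage[noend]{algpseudocode}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Adversarial Bandits with Random Delays:\\ From $\sqrt{dT}$ to $(dT)^{1/3}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed bandits with oblivious losses in~$[0,1]$ and independent, identically distributed feedback delays. Let~$f_r$ be the probability that a delay is less than~$r$. For every delay distribution, we show that the minimax regret over~$T$ rounds is
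\begin{equation*}
 \widetilde\Theta\!\left(\max_{1\le r\le T}\left[
 \min\Bigl\{\sqrt{rT},\frac1{f_r}\Bigr\}
 +\min\Bigl\{r,\sqrt{\frac{Kr}{f_r}}\Bigr\}\right]\right).
\end{equation*}
One learner attains this rate without knowing the distribution. For geometric or uniform delays of mean~$d$, with~$K,d\le T$, the rate is~$\sqrt{KT}+(dT)^{1/3}$, while bounds based on total delay give~$\sqrt{KT}+\sqrt{dT}$. The improvement comes from the detours that Gan introduced for switching costs. We trigger them by the fastest observation in a sliding window, which cancels the temporal correlations responsible for the~$\sqrt{dT}$ term. We also determine the rate under full information.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Feedback is often late by a random amount. A purchase may follow an advertisement after hours or weeks, and the waiting time is commonly modelled as exponential~\cite{chapelle}. In asynchronous computation, workers return their results after unpredictable running times~\cite{ad11}. Random delays let observations overtake one another, so a few arrive long before the typical one. We ask how much these early observations are worth when the losses are adversarial.

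There are~$K\ge2$ arms and~$T\ge1$ rounds. A table~$\ell\in[0,1]^{T\times K}$ is fixed before play. Delays~$d_1,\ldots,d_T$ are then drawn independently from a law~$F$ on~$\{0,1,\ldots\}\cup\{\infty\}$, independently of the learner's randomness. The learner~$\mathcal A$ plays~$A_t\in[K]$ in round~$t$ and receives~$(t,\ell_{t,A_t})$ at the end of round~$t+d_t$. Under full information it receives~$(t,\ell_t)$ instead. The regret and the minimax value are
\begin{equation}\label{eq:value}
 R_T(\mathcal A,\ell,F)=\E\sum_{t=1}^T\ell_{t,A_t}-\min_i\sum_{t=1}^T\ell_{t,i},
 \qquad
 \mathcal V_{T,K}(F)=\inf_{\mathcal A}\sup_\ell R_T(\mathcal A,\ell,F)\,.
\end{equation}
Write~$f_r=\Pp(d_1<r)$ for the probability that an observation can be used~$r$ rounds after it was made. We use the convention~$1/0=\infty$.

Joulani, Gy\"orgy and Szepesv\'ari~\cite{jgs} gave upper bounds in which random delays increase the regret additively for stochastic losses and multiplicatively for adversarial losses. They left the tightness of these bounds open in general. To our knowledge, the best previous bound for adversarial bandits is that of Zimmert and Seldin~\cite{zs20}. It gives~$O(\sqrt{KT}+\sqrt{dT\log K})$ for delays of mean~$d$, which is optimal when the delay is constant. We find the minimax value of every delay law, up to logarithmic factors.

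\begin{theorem}\label{thm:main}
Let~$\kappa=K$ under bandit feedback and~$\kappa=1$ under full information. Set
\begin{equation}\label{eq:G}
 G=\max_{1\le r\le T}\ \max\left\{
 \min\Bigl\{\sqrt{rT},\frac1{f_r}\Bigr\},\
 \min\Bigl\{r,\sqrt{\frac{\kappa r}{f_r}}\Bigr\}\right\}.
\end{equation}
For a universal constant~$C$ and all~$T$,~$K$ and~$F$,
\begin{equation*}
 G/32\le\mathcal V_{T,K}(F)\le C\,G\log^4(KT)\,.
\end{equation*}
The upper bound is attained by a learner that knows only~$T$ and~$K$.
\end{theorem}

\paragraph{The mean delay does not determine the regret.}
Consider bandit feedback with~$K\le T$ and~$1\le d\le T$. For a constant delay~$d$, Theorem~\ref{thm:main} recovers the known rate~$\sqrt{(K+d)T}$. For geometric delays of mean~$d$, or uniform delays on~$\{0,\ldots,2d\}$, we have~$f_r\asymp\min\{1,r/d\}$ and therefore
\begin{equation*}
 G\asymp\sqrt{KT}+(dT)^{1/3}\,.
\end{equation*}
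The two terms come from~$r=T$ and~$r=\lceil(d^2/T)^{1/3}\rceil$. With two arms, a mean delay of~$\sqrt T$ thus costs only logarithmic factors. A mean delay of~$T$ gives regret~$\widetilde\Theta(T^{2/3})$, where the earlier bounds are linear. More generally, if~$K$ and~$\alpha>0$ are fixed and~$f_r\asymp\min\{1,(r/d)^\alpha\}$, then~$G\asymp\sqrt T+(dT)^{\alpha/(2\alpha+1)}$.

Our starting point is the recent algorithm of Gan~\cite{gan} for bandits with switching costs. There, the loss seen at a uniformly random round of a block triggers a detour to a fresh arm, and the detour offsets the covariance terms created by blocking. Delay creates the same terms. Random delays also supply the uniformly random round, namely the one whose feedback is fastest. We combine these detours with an unbiased correction for older blocks whose feedback is still incomplete. The learner is presented and analyzed in Section~\ref{sec:upper}.

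Section~\ref{sec:lower} proves the lower bound with one experiment for each term of~\eqref{eq:G}. It also shows that the improvement is impossible if the losses may depend on the realized delays.

\section{Related work}\label{sec:related}

\paragraph{Learning with delays.}
Weinberger and Ordentlich determined the cost of a constant delay under full information by interleaving copies of a learner~\cite{wo02}. Quanrud and Khashabi gave bounds in terms of the total delay~\cite{qk15}. Cesa-Bianchi, Gentile and Mansour obtained the rate~$\sqrt{(K+d)T}$ for bandits, up to logarithmic factors~\cite{cgm19}. Thune, Cesa-Bianchi and Seldin~\cite{tcs19} and Zimmert and Seldin~\cite{zs20} treated arbitrary delays and showed how to skip a few very long ones. Masoudian, Zimmert and Seldin proved a matching lower bound for a class of deterministic delay sequences~\cite{mzs22}. Recent extensions cover convex losses~\cite{rar26}, Lipschitz bandits~\cite{lch26} and Markov decision processes~\cite{kncd26}. These upper bounds hold for each fixed delay sequence. By Section~\ref{sec:information}, no guarantee of that kind can improve on~$\sqrt{dT}$ for geometric delays.

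For stochastic losses, Vernade, Capp\'e and Perchet corrected their estimates by the age of each observation~\cite{vcp17}. Lancewicki, Segal, Koren and Mansour proved bounds in terms of delay quantiles~\cite{lskm21}. Delays in~$\{0,\infty\}$ correspond to the random queries of label-efficient prediction~\cite{cls05}. This suggests discarding feedback slower than a cutoff~$r$ and reweighting the rest. The resulting tradeoff~$\sqrt{KT/f_r}+\sqrt{rT}$ is still at least of order~$(Kd)^{1/4}\sqrt T$ for geometric delays.

\paragraph{Detours and product weights.}
The detour identity~\eqref{eq:identity}, and its use against the covariance term of a block update, are due to Gan~\cite{gan}. Loss-triggered resampling appears earlier in the shrinking dartboard algorithm~\cite{gvw}. Bubeck, Li, Luo and Wei used a loss-dependent bias toward the last arm played~\cite{bllw}.

Our weights have the product form of Cesa-Bianchi, Mansour and Stoltz~\cite{cms07}. They are taken relative to a baseline, as in~\cite{ekmw}, with one learning rate per arm, as in~\cite{gsv14,bdhn}. Changing an arm's rate when its probability becomes small was used in~\cite{corral}, in the opposite direction. Correcting a pilot estimate with an independent sample is standard in semiparametric statistics; see~\cite{dml}.

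\section{The upper bound}\label{sec:upper}
\subsection{Key ideas}\label{sec:ideas}
The learner works in blocks of length~$B$, where~$B$ is close to the desired regret. It fixes a distribution~$q$ at the start of each block. It must make up for two kinds of missing feedback, from the current block and from earlier blocks.

\paragraph{Detours from the fastest observation.}
Let~$D$ be the vector of block losses. With a learning rate of order~$1/B$, keeping~$q$ fixed costs a multiple of
\begin{equation*}
 \frac1B\Var_{q}(D)=\frac1B\sum_{s,t}\Cov_q(\ell_s,\ell_t)\,,
\end{equation*}
where variances and covariances are over an arm drawn from~$q$. Draw a base arm~$I\sim q$. Let~$I'$ be a fresh draw from~$q$ with probability~$\ell_{s,I}$, and let~$I'=I$ otherwise. As observed in~\cite{gan},
\begin{equation}\label{eq:identity}
 \E\ell_{t,I'}=\langle q,\ell_t\rangle
 +\sum_iq_i\ell_{s,i}\bigl(\langle q,\ell_t\rangle-\ell_{t,i}\bigr)
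 =\langle q,\ell_t\rangle-\Cov_q(\ell_s,\ell_t)\,.
\end{equation}
A uniformly random~$s$ therefore gives the required sum with the opposite sign.

The loss of a round chosen by the learner will usually not have arrived. We instead take the round with the smallest delay in a window of length~$B$ that ended~$h$ rounds ago. This round is uniform in the window for every law~$F$, and its feedback is available once~$Bf_h$ is large. Only pairs at distance less than~$h$ remain uncancelled, at total cost~$hT/B$. The conditions~$B\gtrsim\sqrt{hT}$ and~$B\gtrsim1/f_h$ give the first term of~\eqref{eq:G}.

\paragraph{Correcting for incomplete blocks.}
Earlier blocks are estimated from their fastest rounds, and these estimates are revised as more feedback arrives. A nonlinear learning rule would turn the estimation noise into a bias, which would be paid again in every block. We avoid this by using two samples. A pilot sample determines~$q$. A second sample gives an unbiased estimate of a vector~$w\approx q$ of product weights, and the learner's average play, apart from detours, is
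\begin{equation*}
 q+w-\Bigl(\sum_iw_i\Bigr)q\,.
\end{equation*}
This expression is linear in~$w$, so the noise creates no bias. The pilot rescales the weights only when it can tell on which side of one their sum lies. Such a rescaling never increases our potential. The accuracy needed for this scheme gives the second term of~\eqref{eq:G}.

\subsection{The algorithm}\label{sec:algorithm}
Set~$\Lambda=\lceil20\log(KT)\rceil$. The letter~$C$ denotes universal constants. We first define a learner for a horizon~$n\le T$ and an integer block length~$B$. Put
\begin{equation}\label{eq:parameters}
 h=\lfloor B^2/n\rfloor,\qquad \varphi_k=\frac{\Lambda^2\kappa k}{B},\qquad
 a_*=10^6B,\qquad \beta=\frac{a_*}{100K}\,.
\end{equation}
Call~$B$ \emph{admissible for~$(f,n)$} if
\begin{equation}\label{eq:admissible}
 \sqrt n\le B\le n,\qquad Bf_h\ge\Lambda,\qquad
 f_{kB}\ge4\varphi_k\quad\text{for all integers }1\le k\le n/B\,.
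\end{equation}
We assume~\eqref{eq:admissible} for now. Section~\ref{sec:regret} explains how to choose~$B$ from observed delays.

Cut the horizon into blocks of length~$B$, completing the last with imaginary rounds of zero loss. Play arm~$1$ in the first block. Assign the remaining blocks alternately to two copies of the procedure below. We describe one copy, whose blocks are~$\cB_1,\ldots,\cB_Q$ with~$Q\le n/B$. The block preceding~$\cB_b$ never belongs to this copy. In particular, at least~$(b-c)B$ rounds separate~$\cB_c$ from~$\cB_b$ when~$c<b$.

\paragraph{Ordering the feedback.}
Order the rounds by delay, breaking ties with independent uniform labels. On every fixed set of rounds this order is a uniform permutation. For each block, draw~$B$ independent uniform numbers in~$[0,1]$ and give the~$j$th smallest to the~$j$th fastest round. Call the number given to round~$s$ its \emph{rank}~$u_s$. The ranks are independent and uniform on~$[0,1]$. Also define
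\begin{equation*}
 \tau_t=\text{the fastest round in }\{t-h-B+1,\ldots,t-h\}\,.
\end{equation*}
We describe an \emph{ideal learner}, which is given the following feedback whether or not it has arrived.
\begin{enumerate}
\item At the start of~$\cB_b$, the feedback of each~$s\in\cB_c$ with~$c<b$ and~$u_s\le\varphi_{b-c}$.
\item At each round~$t$ such that~$t-h$ lies in the same block, the feedback of~$\tau_t$.
\end{enumerate}
Lemma~\ref{lem:available} shows that an actual learner can imitate it.

\paragraph{Block routine.}
Every round receives one of five types. Types~$1$ and~$2$ collect the two samples, type~$3$ observes the base arm, type~$4$ allows a detour, and type~$5$ applies the correction.

\begin{algorithm}[H]
\caption{A block with detours}\label{alg:block}
\begin{algorithmic}[1]
\Require Block~$\cB$, distributions~$q$ and~$p$ on~$[K]$
\State Draw the base arm~$I\sim q$
\For{$t\in\cB$}
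 \State Draw the type~$\sigma_t$ uniformly from~$\{1,\ldots,5\}$
 \State If~$\sigma_t\in\{1,2\}$, draw~$A_t\sim q$
 \State If~$\sigma_t\in\{3,4\}$, set~$A_t\gets I$
 \State If~$\sigma_t=5$, draw~$A_t\sim p$
 \If{$\sigma_t=4$, $t-h\in\cB$, $\tau_t\in\cB$ and $\sigma_{\tau_t}=3$}
  \State With probability~$\ell_{\tau_t,I}$, replace~$A_t$ by a fresh draw from~$q$
 \EndIf
 \State Play~$A_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Weights and update.}
In block~$c$ the learner uses a distribution~$q_c$ and scales~$a_{c,i}\ge a_*$, which are inverse learning rates. For~$s\in\cB_c$, the advantage of arm~$i$ and its estimate are
\begin{equation*}
 \delta_{s,i}=\langle q_c,\ell_s\rangle-\ell_{s,i},\qquad
 g_{s,i}=\ell_{s,A_s}\Bigl(1-\frac{\ind_{\{A_s=i\}}}{q_{c,i}}\Bigr)\,.
\end{equation*}
Under full information, take~$g_{s,i}=\delta_{s,i}$. For~$j\in\{1,2\}$, define
\begin{equation}\label{eq:products}
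 P^j_{b,i}=\prod_{c<b}\prod_{s\in\cB_c}
 \left(1+\frac{5\,\ind_{\{\sigma_s=j,\ u_s\le\varphi_{b-c}\}}\,g_{s,i}}
               {\varphi_{b-c}\,a_{c,i}}\right).
\end{equation}
Superscripts on~$P$ are indices. The learner also keeps multipliers~$m_i>0$. During the update for block~$b$, the symbol~$v_i$ always means~$m_iP^1_{b,i}$ for the current value of~$m_i$.

\begin{algorithm}[H]
\caption{One copy of the learner}\label{alg:main}
\begin{algorithmic}[1]
\State $m_i\gets1/K$ and~$a_i\gets a_*$ for all~$i$
\For{$b=1,\ldots,Q$}
 \State Compute~$P^1_b$ and~$P^2_b$ from~\eqref{eq:products}
 \State \emph{Shift.} Find the~$x$ closest to zero with~$\sum_iv_ie^{x/a_i}\in[0.99,1.01]$
 \State $m_i\gets m_ie^{x/a_i}$ for all~$i$
 \For{each~$i$ with~$a_iv_i<\beta$}
  \State \emph{Lift.} Increase~$a_i$ and~$m_i$, keeping~$a_i\log(e/v_i)$ fixed, until~$a_iv_i=\beta$
 \EndFor
 \State $m_{b,i}\gets m_i$, $a_{b,i}\gets a_i$ and $q_{b,i}\gets v_i/\sum_jv_j$ for all~$i$
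 \State $\widehat w_{b,i}\gets m_{b,i}P^2_{b,i}$, and $z_{b,i}\gets$ the point of~$[0.9,1.1]$ nearest to~$\widehat w_{b,i}/q_{b,i}$
 \State $p_{b,i}\gets q_{b,i}\bigl(1+5(z_{b,i}-\langle q_b,z_b\rangle)\bigr)$
 \State Run Algorithm~\ref{alg:block} with inputs~$(\cB_b,q_b,p_b)$
\EndFor
\end{algorithmic}
\end{algorithm}

During a lift we have~$v_i=e^{1-y/a_i}$ for a constant~$y>0$. Thus~$a_iv_i$ increases continuously without bound, and the lift terminates. It ends with~$v_i\le\beta/a_*=1/(100K)$. After the lifts, therefore,
\begin{equation}\label{eq:invariants}
 0.99\le\sum_im_{b,i}P^1_{b,i}\le1.02,\qquad
 a_{b,i}q_{b,i}\ge\frac{a_*}{102K}\,.
\end{equation}
The second bound keeps all factors in later products positive; see~\eqref{eq:increments}. The algorithm is thus well defined by induction on~$b$. The vector~$p_b$ is a distribution because the coordinates of~$z_b$ differ by at most~$1/5$.

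\subsection{Estimates from earlier blocks}\label{sec:estimates}

\begin{lemma}[Availability]\label{lem:available}
There is a learner for the delayed game, depending only on~$T,K,n,B$, whose actions agree with those of the ideal learner with probability at least~$1-3/T$.
\end{lemma}

\begin{proof}
Fix~$c<b$ and put~$k=b-c$. The learner draws the uniform numbers itself, so it knows the number~$M$ of ranks in~$\cB_c$ that are at most~$\varphi_k$. Let~$N$ count the rounds of~$\cB_c$ with delay less than~$kB$. Their feedback arrives before~$\cB_b$, and all other rounds of~$\cB_c$ are slower. If~$M\le N$, the learner can therefore identify the~$M$ fastest rounds and has their feedback. The counts are binomial with~$\E N\ge4\E M$ and~$\E M=B\varphi_k\ge\Lambda$. Chernoff's bounds give
\begin{equation*}
 \Pp(M>N)\le\Pp(M>2\E M)+\Pp(N<\E N/2)\le2e^{-\Lambda/3}\,.
\end{equation*}
Similarly,~$\tau_t$ and its feedback are known at round~$t$ if some round in its window has delay less than~$h$. This fails with probability~$(1-f_h)^B\le e^{-\Lambda}$.

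The learner checks each condition when it is needed, and plays arm~$1$ from the first failure onward. Over both copies there are at most~$T^2$ pairs~$(b,c)$ and~$T$ rounds. The failure probability is at most~$2T^2e^{-\Lambda/3}+Te^{-\Lambda}\le3/T$.
\end{proof}

From now on we analyze one copy of the ideal learner. In rounds of types~$1$ and~$2$, generate~$A_s$ from~$q_c$ and an independent uniform seed. The types, seeds and ranks of all rounds of the copy are mutually independent. Let~$\E_b$ be expectation conditional on these variables for the blocks~$\cB_1,\ldots,\cB_{b-1}$. They determine everything that Algorithm~\ref{alg:main} computes before playing~$\cB_b$.

The weights that the learner tries to follow are
\begin{equation}\label{eq:target}
 w_{b,i}=m_{b,i}P^0_{b,i},\qquad
 P^0_{b,i}=\prod_{c<b}\prod_{s\in\cB_c}
 \Bigl(1+\frac{5\,\ind_{\{\sigma_s=2\}}\delta_{s,i}}{a_{c,i}}\Bigr)\,.
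\end{equation}
Let~$\mathcal P_b$ be generated by the types of all rounds in~$\cB_1,\ldots,\cB_{b-1}$, together with the seeds and ranks of those of type~$1$. Let~$\cE$ be the event that
\begin{equation}\label{eq:good}
 1/1.01\le P^j_{b,i}/P^1_{b,i}\le1.01
 \qquad\text{for all }b\le Q,\ i\in[K],\ j\in\{0,2\}\,.
\end{equation}

\begin{lemma}[Weight estimates]\label{lem:weights}
The vectors~$q_b$ and~$w_b$ are~$\mathcal P_b$-measurable, and
\begin{equation}\label{eq:unbiased}
 \E[\widehat w_b\mid\mathcal P_b]=w_b\,.
\end{equation}
On~$\cE$ we have~$q_{b,i}z_{b,i}=\widehat w_{b,i}$ and~$w_{b,i}\le2q_{b,i}$. For every~$b\le Q$,
\begin{equation}\label{eq:bad}
 \E\Bigl[\ind_{\cE^c}\Bigl(1+\sum_i(w_{b,i}+\widehat w_{b,i})\Bigr)\Bigr]\le\frac4T\,.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Mean.} The shifts and lifts use only the products~$P^1$. Hence~$q_c,a_c,m_c$ are~$\mathcal P_b$-measurable for~$c\le b$, and so is~$w_b$. Given~$\mathcal P_b$, the seeds and ranks of the earlier rounds of type~$2$ remain independent and uniform. For such a round,~$g_{s,i}$ has mean~$\delta_{s,i}$ and~$\ind_{\{u_s\le\varphi_{b-c}\}}/\varphi_{b-c}$ has mean one, since~$\varphi_{b-c}\le1$ by~\eqref{eq:admissible}. The factors of~$P^2_{b,i}$ are therefore conditionally independent, and their means are the factors of~$P^0_{b,i}$.

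\emph{Increments.} Fix~$b$,~$i$ and~$j\in\{0,1,2\}$, and write~$P^j_{b,i}=\prod_s(1+x_s)$. Reveal the type, seed and rank one round at a time, and let~$\E'_s$ be expectation conditional on the rounds before~$s$. For~$s\in\cB_c$ we have~$\E'_sx_s=\delta_{s,i}/a_{c,i}$, for all three values of~$j$.

Put~$k=b-c$ and~$\mu=510B/a_*=0.00051$. Under bandit feedback,~$|g_{s,i}|\le1/q_{c,i}$, and~$g_{s,i}^2$ has mean at most~$1/q_{c,i}$ when~$A_s\sim q_c$. By~\eqref{eq:invariants},
\begin{equation}\label{eq:increments}
 |x_s|\le\frac{510\kappa}{\varphi_ka_*}\le\frac\mu\Lambda,\qquad
 \E'_sx_s^2\le\frac{510\kappa}{\varphi_ka_*^2}\le\frac{\mu^2}{\Lambda^2kB}\,.
\end{equation}
The same bounds hold under full information and for~$j=0$, because~$|\delta_{s,i}|\le1$ and~$\varphi_k\le1$. Each~$k$ accounts for~$B$ rounds and~$\sum_{k\le T}1/k\le\Lambda$. Thus the variance bounds sum to at most~$\mu^2/\Lambda$.

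\emph{Concentration.} Let~$\zeta_s=\log(1+x_s)-\E'_sx_s$ and~$Z_j=\sum_s\zeta_s$. From~$|\log(1+x)-x|\le x^2$ for~$|x|\le1/2$ we get
\begin{equation*}
 |\zeta_s|\le3\mu/\Lambda,\qquad |\E'_s\zeta_s|\le\E'_sx_s^2,\qquad
 \E'_s\zeta_s^2\le3\E'_sx_s^2\,.
\end{equation*}
Suppose~$1\le|\lambda|\le\Lambda/(4\mu)$. Since~$e^y\le1+y+y^2$ for~$|y|\le1$, we have~$\E'_se^{\lambda\zeta_s}\le1+4\lambda^2\E'_sx_s^2$. Iterating gives
\begin{equation}\label{eq:mgf}
 \E e^{\lambda Z_j}\le\exp(4\lambda^2\mu^2/\Lambda)\,.
\end{equation}
With~$\lambda=\pm\Lambda/(4\mu)$, Markov's inequality yields~$\Pp(|Z_j|>5\mu)\le2e^{-\Lambda}$. The centering does not depend on~$j$, so~$P^j_{b,i}/P^1_{b,i}=e^{Z_j-Z_1}$. As~$e^{10\mu}<1.01$, it follows that~$\Pp(\cE^c)\le6KTe^{-\Lambda}\le(KT)^{-2}$.

\emph{Consequences.} On~$\cE$, the bounds~\eqref{eq:invariants} and~\eqref{eq:good} place both~$\widehat w_{b,i}/q_{b,i}$ and~$w_{b,i}/q_{b,i}$ in~$[0.98,1.04]$. This proves the two claims on~$\cE$. Next, Cauchy--Schwarz and~\eqref{eq:mgf} with~$\lambda=\pm4$ give~$\E(P^j_{b,i}/P^1_{b,i})^2\le2$. Since~$m_{b,i}P^1_{b,i}\le1.02$, each of~$w_{b,i}$ and~$\widehat w_{b,i}$ has~$L^2$ norm at most~$3/2$. The left side of~\eqref{eq:bad} is therefore at most~$(1+3K)\sqrt{\Pp(\cE^c)}\le4/T$.
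\end{proof}

\subsection{Loss of the detours}\label{sec:detours}
Write~$D_b=\sum_{t\in\cB_b}\ell_t$ for the block losses and
\begin{equation*}
 \Delta_{b,i}=\langle q_b,D_b\rangle-D_{b,i}=\sum_{t\in\cB_b}\delta_{t,i}
\end{equation*}
for the block advantages. Then~$|\Delta_{b,i}|\le B$ and~$\Var_{q_b}(D_b)=\sum_iq_{b,i}\Delta_{b,i}^2$.

\begin{lemma}[Block loss]\label{lem:detour}
In every block,
\begin{equation}\label{eq:block-loss}
 \E_b\sum_{t\in\cB_b}\ell_{t,A_t}
 \le\langle q_b,D_b\rangle-\sum_iq_{b,i}z_{b,i}\Delta_{b,i}
   -\frac{\Var_{q_b}(D_b)}{50B}+\frac h{100}\,.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index~$b$, and all sums over rounds range over~$\cB_b$. A round of type~$1$,~$2$ or~$3$ has expected loss~$\langle q,\ell_t\rangle$. A round of type~$5$ has expected loss~$\langle p,\ell_t\rangle$, and the definition of~$p$ gives
\begin{equation*}
 \langle p,D\rangle=\langle q,D\rangle-5\sum_iq_iz_i\Delta_i\,.
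\end{equation*}

Consider a round~$t$ of type~$4$ with~$t-h\in\cB_b$. Its window lies in~$\cB_b$ and the block just before it. The delays and tie-breaking labels of those two blocks are independent of the conditioning, of~$I$, and of the types. Each~$s\in\cB_b$ with~$s\le t-h$ lies in the window. Hence the event~$\{\tau_t=s,\ \sigma_s=3\}$ has probability~$1/(5B)$ and is independent of~$I$. These events are disjoint, and outside their union the learner plays~$I$. By~\eqref{eq:identity},
\begin{equation*}
 \E_b[\ell_{t,A_t}\mid\sigma_t=4]
 =\langle q,\ell_t\rangle-\frac1{5B}\sum_{s\le t-h}\Cov_q(\ell_s,\ell_t)\,.
\end{equation*}
This also holds when~$t-h\notin\cB_b$, with an empty sum. Averaging over the five types yields
\begin{equation*}
 \E_b\sum_t\ell_{t,A_t}=\langle q,D\rangle-\sum_iq_iz_i\Delta_i
 -\frac1{25B}\sum_{t-s\ge h}\Cov_q(\ell_s,\ell_t)\,.
\end{equation*}
Each covariance has absolute value at most~$1/4$, and fewer than~$2hB$ ordered pairs satisfy~$|t-s|<h$. Consequently
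\begin{equation*}
 2\sum_{t-s\ge h}\Cov_q(\ell_s,\ell_t)
 =\Var_q(D)-\sum_{|t-s|<h}\Cov_q(\ell_s,\ell_t)
 \ge\Var_q(D)-\frac{hB}2\,,
\end{equation*}
and~\eqref{eq:block-loss} follows.
\end{proof}

\subsection{Bounds for the weight updates}\label{sec:updates}
Define the sampled advantage and the gain of the weights in block~$b$ by
\begin{equation*}
 \widetilde\Delta_{b,i}=\sum_{s\in\cB_b}5\,\ind_{\{\sigma_s=2\}}\delta_{s,i},\qquad
 \Gamma_b=\sum_ia_{b,i}w_{b,i}\Bigl(\frac{P^0_{b+1,i}}{P^0_{b,i}}-1\Bigr)\,.
\end{equation*}
The ratio in~$\Gamma_b$ differs from one by at most~$e^{5B/a_{b,i}}-1\le10B/a_{b,i}$. Thus
\begin{equation}\label{eq:ranges}
 |\widetilde\Delta_{b,i}|\le5B,\qquad |\Gamma_b|\le10B\sum_iw_{b,i}\,.
\end{equation}

\begin{lemma}[Gain in a block]\label{lem:gain}
We have~$\E_b\widetilde\Delta_{b,i}=\Delta_{b,i}$ and
\begin{equation}\label{eq:gain}
 \E_b\Gamma_b\le\sum_iw_{b,i}\Delta_{b,i}+\frac1{a_*}\sum_iw_{b,i}\Delta_{b,i}^2\,.
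\end{equation}
\end{lemma}

\begin{proof}
The types in~$\cB_b$ are independent, and each equals~$2$ with probability~$1/5$. This gives the first claim and
\begin{equation*}
 \E_b\frac{P^0_{b+1,i}}{P^0_{b,i}}
 =\prod_{s\in\cB_b}\Bigl(1+\frac{\delta_{s,i}}{a_{b,i}}\Bigr)
 \le e^{\Delta_{b,i}/a_{b,i}}
 \le1+\frac{\Delta_{b,i}}{a_{b,i}}+\frac{\Delta_{b,i}^2}{a_{b,i}^2}\,.
\end{equation*}
Insert this in~$\Gamma_b$ and use~$a_{b,i}\ge a_*$.
\end{proof}

The next lemma says that the weights recover the pilot's regret, however large that regret is.

\begin{lemma}[Total gain]\label{lem:potential}
On~$\cE$, every arm~$i$ satisfies
\begin{equation*}
 \sum_{b=1}^Q\bigl(\widetilde\Delta_{b,i}-\Gamma_b\bigr)\le C\Lambda^2B\,.
\end{equation*}
\end{lemma}

\begin{proof}
Follow the run through its shifts, lifts and blocks. During the update for block~$b$, write~$w_i=m_iP^0_{b,i}$ for the current~$m_i$. Playing the block replaces~$P^0_b$ by~$P^0_{b+1}$. Let~$\theta$ be the sum of the shifts~$x$ made so far, and put
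\begin{equation*}
 \Psi=\sum_ja_jw_j-\theta,\qquad X_i=a_i\log w_i-\theta\,.
\end{equation*}
Initially~$\Psi-X_i=a_*(1+\log K)$. At all times,
\begin{equation}\label{eq:gap-lower}
 \Psi-X_i\ge a_i(w_i-\log w_i)\ge a_i\,.
\end{equation}
Within an update, the ratio~$w_i/v_i$ is constant and lies in~$[1/1.01,1.01]$ by~\eqref{eq:good}.

\emph{Shifts.} A shift leaves~$X_i$ unchanged. Perform it continuously, so that~$d\Psi/d\theta=\sum_jw_j-1$. While~$\theta$ decreases we have~$\sum_jv_j\ge1.01$, hence~$\sum_jw_j\ge1$. While~$\theta$ increases we have~$\sum_jv_j\le0.99$, hence~$\sum_jw_j\le1$. In neither case does~$\Psi$ increase.

\emph{Lifts.} During a lift of arm~$j$,
\begin{equation*}
 X_j=-a_j\log(e/v_j)+a_j\bigl(1+\log(w_j/v_j)\bigr)-\theta
\end{equation*}
increases, because its first term is fixed. The other~$X_i$ do not change. The function~$v\log(e^2/v)$ is increasing on~$(0,1]$, and~$v_j\le\beta/a_j\le1$ throughout the lift. Therefore
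\begin{equation*}
 \frac{d(a_jv_j)}{da_j}=v_j\log\frac{e^2}{v_j}\le\frac\beta{a_j}\log\frac{e^2a_j}\beta\,.
\end{equation*}
Let~$ya_*$ be the largest scale reached in the run. The lifts of one arm traverse nonoverlapping parts of~$[a_*,ya_*]$. All lifts together increase~$\Psi$ by at most
\begin{equation*}
 1.01K\beta\int_{a_*}^{ya_*}\log\frac{e^2a}\beta\,\frac{da}a\le a_*\log^2(800Ky)\,.
\end{equation*}

\emph{Blocks.} Playing block~$b$ adds~$\Gamma_b$ to~$\Psi$. Since~$\log(1+x)\ge x-x^2$ for~$|x|\le1/2$, it adds at least~$\widetilde\Delta_{b,i}-25B/a_*\ge\widetilde\Delta_{b,i}-1$ to~$X_i$.

\emph{Summation.} Add these changes and use~$Q\le n/B\le B\le a_*$. With~\eqref{eq:gap-lower} at the end of the run, this gives
\begin{equation}\label{eq:telescoped}
 a_{Q,i}+\sum_b\bigl(\widetilde\Delta_{b,i}-\Gamma_b\bigr)
 \le a_*\bigl(2+\log K+\log^2(800Ky)\bigr)\qquad(i\in[K])\,.
\end{equation}
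It remains to bound~$y$. On~$\cE$ we have~$\sum_jw_{b,j}\le2$, so by~\eqref{eq:ranges} the sum in~\eqref{eq:telescoped} is at least~$-25n$. Apply~\eqref{eq:telescoped} to an arm with~$a_{Q,i}=ya_*$ to obtain
\begin{equation*}
 y\le25n+2+\log K+\log^2(800Ky)\le C(n+K)+y/2\,.
\end{equation*}
Hence~$y\le C(n+K)$, and the right side of~\eqref{eq:telescoped} is at most~$C\Lambda^2B$.
\end{proof}

\subsection{Proof of the regret bound}\label{sec:regret}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{An admissible block length.} Fix one copy of the ideal learner and an arm~$i_\star$. The vector~$\Delta_b$ is~$\mathcal P_b$-measurable, so~\eqref{eq:unbiased} gives~$\E[w_{b,i}\Delta_{b,i}]=\E[\widehat w_{b,i}\Delta_{b,i}]$. Combine this with Lemmas~\ref{lem:detour} and~\ref{lem:gain}. Since~$Qh\le B$,
\begin{align}\label{eq:decomposition}
 &\E\sum_b\sum_{t\in\cB_b}(\ell_{t,A_t}-\ell_{t,i_\star})
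 \le B+\E\sum_b\bigl(\widetilde\Delta_{b,i_\star}-\Gamma_b\bigr)\notag\\
 &\qquad+\E\sum_b\left[\sum_i(\widehat w_{b,i}-q_{b,i}z_{b,i})\Delta_{b,i}
   +\frac1{a_*}\sum_iw_{b,i}\Delta_{b,i}^2-\frac{\Var_{q_b}(D_b)}{50B}\right].
\end{align}
On~$\cE$, the first sum in the bracket vanishes and the second is at most~$2\Var_{q_b}(D_b)/a_*$. The detour term cancels it, so the bracket is nonpositive. Lemma~\ref{lem:potential} bounds the remaining sum by~$C\Lambda^2B$.

Outside~$\cE$, each block contributes at most~$CB(1+\sum_i(w_{b,i}+\widehat w_{b,i}))$ to~\eqref{eq:decomposition}, by~\eqref{eq:ranges}. By~\eqref{eq:bad}, these contributions have total expectation at most~$C$. Add the two copies and the first block, and apply Lemma~\ref{lem:available}. The actual learner satisfies
\begin{equation}\label{eq:fixed-B}
 R_n\le C\Lambda^2B\qquad\text{whenever~$B$ is admissible for~$(f,n)$}\,.
\end{equation}

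\emph{Estimating the delay law.} Play arm~$1$ in round~$1$. For each power of two~$2\le n\le T$, restart the learner on the epoch~$\{n,\ldots,2n-1\}$, with zero losses after round~$T$. For~$r\le n/2$, the count
\begin{equation*}
 N_r=\#\{s\le n/2:d_s<r\}
\end{equation*}
is known at the start of the epoch. Set~$\widehat f_r=N_r/n$ if~$N_r\ge\Lambda$, and~$\widehat f_r=0$ otherwise. For~$r>n/2$, set~$\widehat f_r=\widehat f_{n/2}$. Use the smallest~$B$ that is admissible for~$(\widehat f,n)$. If there is none, play arm~$1$ throughout the epoch.

The count~$N_r$ is binomial with mean~$nf_r/2$. By Chernoff's bounds,~$N_r\ge\max\{\Lambda,nf_r\}$ has probability at most~$e^{-\Lambda/6}$. If~$nf_r\ge4\Lambda$, then~$N_r<nf_r/4$ has probability at most~$e^{-\Lambda/4}$. Except with probability~$ne^{-\Lambda/6}\le1/T$, we therefore have
\begin{equation}\label{eq:estimated-law}
 \widehat f_r\le f_r\ \text{ for all }r,\qquad
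 \widehat f_r\ge f_r/4\ \text{ if }r\le n/2\text{ and }nf_r\ge4\Lambda\,.
\end{equation}
The exceptional event adds at most one to the regret of the epoch. Condition on earlier delays that satisfy~\eqref{eq:estimated-law}. Any block length chosen is then admissible for~$(f,n)$, and the delays of the new epoch are still independent with law~$F$. Thus~\eqref{eq:fixed-B} applies.

\emph{Size of the chosen block.} Taking~$r=T$ in~\eqref{eq:G} shows that~$G\ge\sqrt T$. For~$r\le T$, the same definition gives
\begin{equation}\label{eq:G-consequences}
 f_r\ge1/G\ \text{ if }r>G^2/T,\qquad f_r\ge\kappa r/G^2\ \text{ if }r>G\,.
\end{equation}
Let~$B=\lceil6\Lambda G\rceil$. If~$n<2B$, the regret of the epoch is at most~$2B$. Suppose~$n\ge2B$. We check that~$B$ is admissible for~$(\widehat f,n)$. Clearly~$\sqrt n\le B\le n$. Also~$G^2/T<h\le n/2$, so~$f_h\ge1/G$ and~$nf_h\ge4\Lambda$. It follows that~$B\widehat f_h\ge B/(4G)\ge\Lambda$.

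For~$1\le k\le n/B$, put~$r=\min\{kB,n/2\}$. Then~$r\ge B>G$ and~$r\ge kB/2$, so
\begin{equation*}
 f_r\ge\frac{\kappa kB}{2G^2}\ge18\varphi_k,\qquad nf_r\ge4\Lambda,\qquad
 \widehat f_{kB}=\widehat f_r\ge4\varphi_k\,.
\end{equation*}
The chosen block length is therefore at most~$B$, and the epoch has regret at most~$C\Lambda^3G$. The total regret is at most the sum over epochs, of which there are at most~$\Lambda$.
\end{proof}

\section{The matching lower bound}\label{sec:lower}
Fix an integer~$1\le r\le T$. We give two distributions over loss tables, both independent of the delays. By averaging over the learner's randomness, it is enough to bound the expected regret of each deterministic learner.

\subsection{The loss experiments}
The first experiment modifies the usual construction for a constant delay, in which losses are constant on blocks~\cite{wo02}. We weaken the signal so that an early observation reveals little. Take~$Q=\lfloor T/r\rfloor\ge T/(2r)$ consecutive blocks of length~$r$ and independent uniform signs~$\xi_1,\ldots,\xi_Q$. Fix~$0<\varepsilon\le1$. Given the signs, draw independent~$Y_t\in\{-1,1\}$ with mean~$\varepsilon\xi_b$ for~$t$ in block~$b$. Set
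\begin{equation}\label{eq:sign-losses}
 \ell_{t,1}=\frac{1+Y_t}2,\qquad \ell_{t,i}=\frac{1-Y_t}2\quad(i\ge2)\,.
\end{equation}
All losses after round~$Qr$ are zero. We will use Khintchine's inequality in the form
\begin{equation}\label{eq:khintchine}
 \E\Bigl|\sum_bc_b\xi_b\Bigr|\ge\Bigl(\frac13\sum_bc_b^2\Bigr)^{1/2}
 \qquad(c_1,\ldots,c_Q\in\mathbb R)\,.
\end{equation}

\begin{lemma}[Block signs]\label{lem:signs}
Even under full information, the expected regret in the first experiment is at least
\begin{equation*}
 \frac{\varepsilon r}2\Bigl(\sqrt{Q/3}-\varepsilon Qrf_r\Bigr)\,.
\end{equation*}
\end{lemma}

\begin{proof}
Let~$t$ lie in block~$b$. Put~$S_t=1$ if~$A_t=1$ and~$S_t=-1$ otherwise, so that the learner loses~$(1+S_tY_t)/2$. Given~$\xi_b$, the variable~$Y_t$ is independent of~$S_t$. Hence~$\E S_tY_t=\varepsilon\E S_t\xi_b$.

Condition on the delays and on the losses of earlier blocks. Let~$M_t$ be the number of observations from block~$b$ that have arrived before round~$t$. Each has two possible laws, according to the value of~$\xi_b$, at total variation distance~$\varepsilon$. The two joint laws are therefore at distance at most~$\varepsilon M_t$, and this bounds the conditional mean of~$S_t\xi_b$ in absolute value. An arrived observation has delay less than~$r$, so~$\E M_t\le rf_r$. The learner's total expected loss is thus at least~$Qr(1-\varepsilon^2rf_r)/2$.

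The best arm loses~$(Qr-|\sum_tY_t|)/2$. By Jensen's inequality conditional on the signs, and then~\eqref{eq:khintchine},
\begin{equation*}
 \E\Bigl|\sum_tY_t\Bigr|\ge\varepsilon r\,\E\Bigl|\sum_b\xi_b\Bigr|\ge\varepsilon r\sqrt{Q/3}\,.
\end{equation*}
Subtracting the two losses proves the claim.
\end{proof}

The second experiment is the hidden-arm construction of Auer, Cesa-Bianchi, Freund and Schapire~\cite{acfs}, restricted to the first~$r$ rounds. Fix~$0<\varepsilon\le1/4$. Under~$\Pp_0$, the losses in these rounds are independent Bernoulli variables of mean~$1/2$. Under~$\Pp_i$, the mean of arm~$i$ is lowered to~$1/2-\varepsilon$. Later losses are zero, and~$i$ is chosen uniformly from~$[K]$.

\begin{lemma}[Hidden arm]\label{lem:hidden}
The expected regret in the second experiment is at least
\begin{equation*}
 \varepsilon r\Bigl(\frac12-\varepsilon\sqrt{2rf_r/\kappa}\Bigr)\,.
\end{equation*}
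\end{lemma}

\begin{proof}
The first~$r$ actions are determined by the delays and by the feedback of the rounds~$s\le r$ with~$d_s<r$. Let~$\nu_i$ be the law of this transcript under~$\Pp_i$. By the chain rule, each loss of arm~$i$ in the transcript contributes~$-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$ to~$\KL(\nu_0\Vert\nu_i)$. The transcript contains~$rf_r$ rounds in expectation, and each shows~$K/\kappa$ losses. Pinsker's and Jensen's inequalities give
\begin{equation*}
 \frac1K\sum_i\TV(\nu_0,\nu_i)
 \le\Bigl(\frac1{2K}\sum_i\KL(\nu_0\Vert\nu_i)\Bigr)^{1/2}
 \le\varepsilon\sqrt{2rf_r/\kappa}\,.
\end{equation*}
Let~$N_i$ count the plays of arm~$i$ in the first~$r$ rounds. Then~$\E_iN_i\le\E_0N_i+r\TV(\nu_0,\nu_i)$ and~$\sum_i\E_0N_i=r$. The expected regret under~$\Pp_i$ is at least~$\varepsilon(r-\E_iN_i)$. Average over~$i$ and use~$K\ge2$.
\end{proof}

\subsection{From information to regret}\label{sec:information}

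\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
In Lemma~\ref{lem:signs}, take~$\varepsilon=\min\{1,1/(4rf_r\sqrt Q)\}$. The factor in parentheses is then at least~$\sqrt Q/4$, so
\begin{equation*}
 \mathcal V_{T,K}(F)\ge\frac18\min\Bigl\{r\sqrt Q,\frac1{4f_r}\Bigr\}
 \ge\frac1{32}\min\Bigl\{\sqrt{rT},\frac1{f_r}\Bigr\}\,.
\end{equation*}
In Lemma~\ref{lem:hidden}, take~$\varepsilon=\min\{1/4,\sqrt{\kappa/(32rf_r)}\}$. This gives
\begin{equation*}
 \mathcal V_{T,K}(F)\ge\frac{\varepsilon r}4
 \ge\frac1{32}\min\Bigl\{r,\sqrt{\frac{\kappa r}{f_r}}\Bigr\}\,.
\end{equation*}
Maximizing over~$r$ completes the proof.
\end{proof}

\paragraph{Losses that depend on the delays.}
Suppose instead that the adversary sees the delays before choosing the table. In~\eqref{eq:sign-losses}, let~$Y_t=\xi_b$ when~$d_t\ge r$ and~$Y_t=0$ otherwise. No information about~$\xi_b$ arrives during block~$b$, so the learner loses~$1/2$ per round in expectation. If~$n_b$ rounds of block~$b$ have delay at least~$r$, then~\eqref{eq:khintchine} and Cauchy--Schwarz show that the expected regret is
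\begin{equation*}
 \frac12\E\Bigl|\sum_bn_b\xi_b\Bigr|\ge\frac{\E\sum_bn_b}{\sqrt{12Q}}
 \ge(1-f_r)\sqrt{rT/24}\,.
\end{equation*}
For geometric or uniform delays of mean~$1\le d\le T$, the choice~$r=\lceil d/2\rceil$ gives~$\Omega(\sqrt{dT})$. The rate~$(dT)^{1/3}$ therefore cannot be obtained by averaging a guarantee that holds for each fixed delay sequence.

\section*{AI disclosure}
The results and text of this paper were produced by a large language model. The proofs have not been independently refereed.

\end{document}
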